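# Structured Optimal and Robust Control From Local Models: A Convex Solution and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multiobjective output-feedback design is considered for networks in which each subcontroller must be computed from the plant model within $r$ hops of its node. The plant is linear, possibly unstable, and has bounded nearest-neighbor coupling on a known graph of bounded degree. The benchmark is the best globally designed structured linear time-invariant controller under a fixed bound on the closed-loop gain. A procedure is given in which every node solves one finite convex program. The cost is an $\ell_1$, normalized $\mathcal H_2$ or $\mathcal H_\infty$ norm, with $\ell_1$, $\mathcal H_\infty$ and local step-response constraints. For the band structure, it is shown that every tolerance in cost and constraints can be met with $r$ independent of network size if and only if the family of graphs has Yu's property A. For this structure, the least worst-case loss is also determined on every graph, up to constant factors in loss and radius, in two cases: pure $\ell_1$ control, and pure $\mathcal H_\infty$ control of plants uniformly free of unit-circle zeros. On chains, trees, lattices and planar graphs of large diameter, these losses have orders $1/r$ and $1/r^2$.

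**Index Terms**—Limited model information, multiobjective, property A, structure.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\lambda$ | Unit delay. A causal system is $F=\sum_{t\ge0}F(t)\lambda^t$. |
| $\Vert F\Vert_1$ | $\ell_1$ norm: the largest absolute row sum of the impulse response. |
| $\Vert F\Vert_2,\ \Vert F\Vert_\infty$ | $\mathcal H_2$ and $\mathcal H_\infty$ norms. |
| $X$ | Finite undirected graph with at least one edge and degree at most $d_{\max}$. |
| $d(i,j),\ \mathcal B(i,r)$ | Graph distance and closed ball. |
| $F_{ij}$ | Block of $F$ from node $j$ to node $i$. |
| $C,\ O(\cdot)$ | Constants and bounds depending only on $d_{\max}$ and the parameters $\kappa,\gamma,T$ below. |

Plants and controllers are linear, time-invariant and in discrete time. The constants never depend on the number of nodes.

## I. INTRODUCTION

In a long platoon or a large actuator array, no single designer may hold a model of the whole system. Qi, Salapaka, Voulgaris and Khammash [1] showed that nested, chain and band structures lead to convex synthesis. They also gave converging bounds for problems that mix $\ell_1$, $\mathcal H_2$, $\mathcal H_\infty$ and time-domain requirements. Quadratic invariance [2] explains this convexity in general. The resulting controller is distributed, but its design is not, since one program involves every subsystem. This paper asks how much must be lost when each subcontroller is computed from the model of its own neighborhood.

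Much is known for quadratic costs. Under suitable assumptions, optimal gains decay with distance [3], [4], and localized linear-quadratic regulators are nearly optimal [5], [6]. For $\mathcal H_\infty$ control of general heterogeneous networks, coupled matrix inequalities give sufficient conditions [7]. System level synthesis [8], [9] decomposes the design when exactly localized responses exist and the cost is separable, which the $\mathcal H_\infty$ norm is not. Design under limited model information was formalized in [10], [11], where competitive ratios were found for fully actuated linear-quadratic problems. To our knowledge, the loss due to an $r$-hop model has not been determined for $\ell_1$ or $\mathcal H_\infty$ output feedback.

We consider plants with bounded nearest-neighbor coupling on a known graph of bounded degree. We compare with all structured controllers that obey a fixed closed-loop gain bound. Stability of the plant, spatial invariance and exact localizability are not assumed. For the band structure, multiobjective design can be localized to any tolerance, uniformly over a family of graphs, exactly when the family has property A, a notion from coarse geometry [12], [13]. Moreover, two profiles of the graph give matching upper and lower bounds on the loss. One governs $\ell_1$ control, and the other governs $\mathcal H_\infty$ control under a uniform rank condition on the unit circle.

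Several ingredients have precedents. Averaging local solutions, and lower bounds from instances that agree on a ball, are used for max-min linear programs in [14]. Property A is equivalent to localization of operator norms [15] and to an isoperimetric condition [16], and Lemma 2.1 is a quantitative statement in that spirit. Bounded flows as witnesses of nonamenability go back to [17], and amenability characterizes efficient local coordination in [18]. Our $\mathcal H_\infty$ estimate adapts the IMS localization method [19]. Tolerating small residuals in closed-loop equations is an idea of [9], [20]. What must be added is a way to turn mutually inconsistent local designs into one stabilizing output-feedback controller, at a cost matching the lower bounds.

Section II introduces the networks and Section III the controller. Section IV poses the design problem, which is solved in Section V. Examples and conclusions follow in Sections VI and VII.

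## II. CLASSES OF NETWORKED SYSTEMS

### A. Plants and Controller Structures

The plant is

$$
\begin{aligned}
x(t+1)&=Ax(t)+B_1w(t)+B_2u(t),\\
z&=C_1x+D_{11}w+D_{12}u,\qquad y=C_2x+D_{21}w.
\end{aligned}\tag{1}
$$

Every signal is partitioned over the nodes of $X$, with arbitrary local dimensions. In each matrix of (1), block $(i,j)$ vanishes if $d(i,j)>1$. Every block has induced $2$- and $\infty$-norms at most $\kappa$, where $\kappa\ge2$ is fixed.

A *structure* is a delay function $\tau(i,j)\in\{0,1,\dots,\infty\}$ that satisfies $\tau(i,i)=0$ and the triangle inequality. Let $\mathcal S$ be the set of causal systems with $F_{ij}(t)=0$ for $t<\tau(i,j)$. It is closed under sums and products. The controller $K$ must lie in $\mathcal S$, and we assume

$$\lambda A,\ \lambda B_2,\ C_2\in\mathcal S .$$

The band structure of [1] corresponds to $\tau=d$. On a path, set $\tau(i,j)=\infty$ for $j>i$. Taking $\tau(i,j)=i-j$ or $\tau(i,j)=0$ for $j\le i$ then gives the chain or the nested structure. Centralized control is $\tau=0$.

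### B. Local Design Rules

The *model* of a set of nodes consists of their signal dimensions, the blocks of (1) between them, and the specifications attached to them. A design rule assigns to each plant a controller $K\in\mathcal S$, given by finitely many difference equations at each node. The rule is *$r$-local* if the following hold.

1. The equations at node $i$ involve only signals in $\mathcal B(i,r)$, respect $\tau$, and are determined by the model of $\mathcal B(i,r)$.
2. Block row $i$ of $K(0)$ is determined by the same model.

The rule may depend on $X$, on $\tau$, and on network-wide constants such as prescribed performance levels.

### C. Two Profiles of a Graph

For $r\ge1$, an *$r$-weighting* assigns to each node $i$ a probability vector $(\pi_v(i))_v$ supported in $\mathcal B(i,r)$. Minimizing over $r$-weightings and maximizing over edges $ij$, define

$$
\beta(r)=\min_\pi\max_{ij}\Big(1-\sum_v\min\{\pi_v(i),\pi_v(j)\}\Big),
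$$

$$
\alpha(r)=\min_\pi\max_{ij}\Big(1-\sum_v\sqrt{\pi_v(i)\pi_v(j)}\Big).
$$

The bracketed quantities are the total variation distance and the squared Hellinger distance. Their standard comparison gives

$$\alpha(r)\le\beta(r)\le\sqrt{2\alpha(r)}.\tag{2}$$

A family $\mathcal G$ of graphs has *property A* if $\sup_{X\in\mathcal G}\beta_X(r)\to0$ as $r\to\infty$ [13].

**Lemma 2.1:** Let $r\ge1$.

1. There are edge weights $c_e\ge0$, not all zero, such that, with $\mu_i=\sum_{e\ni i}c_e$,
$$c(\partial Y)\ge\tfrac12\beta(r)\,\mu(Y)$$
for every node set $Y$ inside a ball of radius $r$. Here $\partial Y$ is the set of edges leaving $Y$.
2. There is a symmetric matrix $P$, entrywise nonnegative and supported on the edges, with spectral norm one, whose principal submatrix on every ball of radius $r$ has norm at most $1-\alpha(r)$.

*Proof:* See Appendix A. ∎

## III. CONTROLLER PARAMETERIZATION

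Coprime factors of (1) may depend on the entire model, so we use the closed-loop equations of [8]. Put

$$
Z=\begin{bmatrix}I-\lambda A&-\lambda B_2\end{bmatrix},\qquad
W=\begin{bmatrix}I-\lambda A\\-C_2\end{bmatrix},
$$

$$
H=D_{11},\qquad U=\begin{bmatrix}C_1&D_{12}\end{bmatrix},\qquad
V=\begin{bmatrix}\lambda B_1\\D_{21}\end{bmatrix}.
$$

With semicolons denoting stacking, write the plant as $Z(x;u)=\eta_x$ and $y-C_2x=\eta_y$. Let $\Psi$ be the closed-loop map from $\eta=(\eta_x;\eta_y)$ to $(x;u)$, and $\Phi$ the map from $w$ to $z$. Then

$$Z\Psi=[I\ \ 0],\qquad \Psi W=[I\ \ 0]^\top,\qquad \Phi=H+U\Psi V.\tag{3}$$

The second identity holds because $\eta=Wx_0$ produces $x=x_0$, $y=0$ and $u=0$. If $K\in\mathcal S$, expanding $(I-\lambda A-\lambda B_2KC_2)^{-1}$ as a power series shows that $\Psi\in\mathcal S$.

Local designs will satisfy (3) only approximately. Suppose that

$$\bar\Psi=\begin{bmatrix}R&N\\M&L\end{bmatrix}\in\mathcal S$$

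is polynomial, with $R(0)=I$ and $N(0)=0$. Its residuals are

$$E_1=Z\bar\Psi-[I\ \ 0],\qquad E_2=\bar\Psi W-[I\ \ 0]^\top.$$

Associate with $\bar\Psi$ the controller

$$
\begin{aligned}
\hat\eta&=\big(Z(\hat x;u);\ y-C_2\hat x\big),& [R\ \ N]\hat\eta&=0,\\
R\zeta&=\hat x,& u&=[M\ \ L]\hat\eta+M\zeta .
\end{aligned}\tag{4}
$$

At each time these equations determine $\hat\eta_x,\hat x,\hat\eta_y,\zeta,u$ explicitly, in that order. All coefficients lie in $\mathcal S$. Hence $K\in\mathcal S$, and $K(0)=L(0)$.

**Lemma 3.1:** Let $p\in\{1,\infty\}$ and $\|E_1\|_p,\|E_2\|_p\le\frac12$. Then (4) internally stabilizes (1), and the closed loop is

$$\Psi=\bar\Psi-Z^\dagger E_1-(I-Z^\dagger Z)E_2W^\dagger\tag{5}$$

for stable systems $Z^\dagger,W^\dagger$ of $p$-norm at most $2\|\bar\Psi\|_p$.

*Proof:* The systems $\Delta_c=Z(R;M)-I$ and $\Delta_o=[R\ \ N]W-I$ are subblocks of $E_1$ and $E_2$. By the Neumann series,

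$$Z^\dagger=(R;M)(I+\Delta_c)^{-1},\qquad W^\dagger=(I+\Delta_o)^{-1}[R\ \ N]$$

are stable and satisfy the stated bound.

Since $\eta-\hat\eta=W(x-\hat x)$, the equation $[R\ \ N]\hat\eta=0$ gives

$$x-\hat x=W^\dagger\eta,\qquad \hat\eta=(I-WW^\dagger)\eta.$$

By (4), $(\hat x;u)=\bar\Psi\hat\eta+(R;M)\zeta$. Applying $Z$ yields $(I+\Delta_c)\zeta=-E_1\hat\eta$. Therefore

$$\Psi=[I\ \ 0]^\top W^\dagger+(\bar\Psi-Z^\dagger E_1)(I-WW^\dagger).$$

This equals (5) because $E_1W=ZE_2$.

If an input is added to each equation of (4), the same elimination still inverts only $I+\Delta_o$ and $I+\Delta_c$. The polynomial matrix of the whole loop thus has a stable inverse, which is internal stability. ∎

## IV. OPTIMAL PERFORMANCE WITH MULTIPLE OBJECTIVES FROM LOCAL MODELS

Fix $\gamma\ge1$, an integer $T\ge0$, and a nonempty set $\mathcal N\subseteq\{1,\infty\}$ of norms. Let $\Phi^{(0)},\Phi^{(1)},\dots$ be finitely many submatrices of $\Phi$. The cost $f(\Phi)$ is either $\|\Phi^{(0)}\|_p$ with $p\in\mathcal N$, or $\|\Phi^{(0)}\|_2/\sqrt{n_z}$, where $n_z$ is the number of rows of $\Phi^{(0)}$. The global problem is

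$$
\begin{aligned}
\nu=\inf_{K\in\mathcal S}\ f(\Phi)\quad\text{subject to}\quad
&\|\Psi\|_p\le\gamma\quad(p\in\mathcal N),\\
&\|\Phi^{(k)}\|_{p_k}\le\gamma_k\quad(k\ge1,\ p_k\in\mathcal N),\\
&\text{step-response templates.}
\end{aligned}\tag{6}
$$

Templates are allowed when $1\in\mathcal N$. Each confines the step response of a scalar entry of $\Phi$, with input and output at the same node, between two sequences that are constant for $t\ge T$.

### A. Window Problems

Fix a horizon $m$. For a node set $\Omega$, let $[F]_\Omega$ be the block lower triangular Toeplitz matrix generated by $F_{ij}(t)$, with $i,j\in\Omega$ and $0\le t<m$. Write $\|F\|_{1,\Omega}$ for its largest absolute row sum and $\|F\|_{\infty,\Omega}$ for its spectral norm. Then $\|F\|_{p,\Omega}\le\|F\|_p$.

Fix an $r$-weighting $\pi$ and a radius $\rho\ge r$, and put $\Omega_v=\mathcal B(v,\rho)$. The unknown of the *window problem* at node $v$ is a polynomial $\Psi^v\in\mathcal S$ of degree less than $m$, whose nonzero blocks have both indices in $\mathcal B(v,\rho+1)$. With $\Phi^v=H+U\Psi^vV$, the constraints are

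$$
\begin{gathered}
\big[Z\Psi^v-[I\ \ 0]\big]_{\Omega_v}=0,\qquad
\big[\Psi^vW-[I\ \ 0]^\top\big]_{\Omega_v}=0,\\
\|\Psi^v\|_{p,X}\le\gamma\quad(p\in\mathcal N),\qquad
\|\Phi^{v,(k)}\|_{p_k,\Omega_v}\le\gamma_k,
\end{gathered}\tag{7}
$$

together with the templates in $\Omega_v$ for $t<m$.

For an $\ell_1$ or $\mathcal H_\infty$ cost, let $\nu_v$ be the minimum of $\|\Phi^{v,(0)}\|_{p,\Omega_v}$, and set $\underline\nu=\max_v\nu_v$. For the $\mathcal H_2$ cost, let $\nu_v$ be the minimum of

$$\sum_i\pi_v(i)\sum_{j\in\Omega_v}\sum_{t<m}\|\Phi^{v,(0)}_{ij}(t)\|_{\rm Frob}^2,$$

and set $\underline\nu=(\sum_v\nu_v/n_z)^{1/2}$.

These are the lower-bound programs of [1] in closed-loop coordinates, truncated in space as well as in time. Each is convex, has a compact feasible set, and uses only the model of $\mathcal B(v,\rho+1)$. We take $\Psi^v$ to be the minimizer of least Euclidean norm.

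**Lemma 4.1:** If (6) is feasible, so is every window problem, and $\underline\nu\le\nu$.

*Proof:* Restrict a feasible $\Psi$ to $\mathcal B(v,\rho+1)$ and to $t<m$. Since the coupling is nearest-neighbor and causal, this leaves $[Z\Psi]_{\Omega_v}$, $[\Psi W]_{\Omega_v}$ and $[\Phi]_{\Omega_v}$ unchanged. The restriction is therefore feasible, and comparing costs proves the claim. For the $\mathcal H_2$ cost use $\sum_v\pi_v(i)=1$. ∎

### B. Role of the Gain Bound

The bound on $\Psi$ plays the part of the auxiliary bound on the Youla parameter in [1]. Define

$$T_1=(Z;U),\qquad T_2=[W\ \ V].$$

Call the plant *regular* if $T_1^*T_1\succeq\kappa^{-2}I$ and $T_2T_2^*\succeq\kappa^{-2}I$ on the unit circle. This is a uniform version of the usual exclusion of unit-circle zeros. By (3),

$$T_1\Psi T_2=\begin{bmatrix}I-\lambda A&\lambda B_1\\C_1&\Phi-H\end{bmatrix}.$$

For a regular plant, $\|\Psi\|_\infty$ is thus bounded in terms of $\|\Phi\|_\infty$, $\kappa$ and $d_{\max}$. For pure $\mathcal H_\infty$ control of regular plants with uniformly bounded optimal costs, one choice of $\gamma$ therefore makes the gain bound redundant.

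## V. PROBLEM SOLUTION

### A. Upper Bounds by Averaging

Call a time-invariant operator $a$ *elementary* if its blocks $a_{ij}(t)$ are $O(1)$ and vanish unless $d(i,j)\le1$ and $|t|\le1$. The systems $Z,W,H,U,V$ are elementary.

**Lemma 5.1:** Let $g(i,t)$ be unit vectors in a real Hilbert space, with

$$1-\langle g(i,t),g(j,s)\rangle\le\theta^2\quad\text{whenever } d(i,j)\le1,\ |t-s|\le1.$$

On two-sided square-summable signals, define the isometry $(J\xi)_i(t)=g(i,t)\otimes\xi_i(t)$, and write $\mathbf a=I\otimes a$. For elementary $a$, in operator norm,

$$\mathbf aJ-Ja=O(\theta),\qquad J^*\mathbf a-aJ^*=O(\theta),\qquad J^*\mathbf aJ-a=O(\theta^2).$$

*Proof:* The blocks of the first and third operators are

$$(g(j,s)-g(i,t))\otimes a_{ij}(t-s),\qquad(\langle g(i,t),g(j,s)\rangle-1)\,a_{ij}(t-s).$$

Each block row and column has $O(1)$ nonzero blocks, so Schur's test gives both bounds. The second bound is the adjoint of the first for $a^*$. ∎

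Fix $r,n\ge1$. Let $\pi$ attain $\beta(r)$ and let $\pi'$ attain $\beta(n)$. Define

$$\chi(i,j)=\sum_v\min\{\pi'_v(i),\pi'_v(j)\}.$$

This kernel takes values in $[0,1]$, equals one for $i=j$, and vanishes for $d(i,j)>2n$. Since $1-\chi$ is a total variation distance, moving either argument along an edge changes $\chi$ by at most $\beta(n)$. Also $\chi(i,j)=\langle\psi(i),\psi(j)\rangle$, where $\psi(i)$ is the indicator of $\{(v,s):0<s<\pi'_v(i)\}$.

Take $\rho=r+2n$. For a family $F=(F^v)$ of causal systems, set

$$(\mathcal MF)_{ij}(t)=(1-t/m)_+\,\chi(i,j)\sum_v\pi_v(i)F^v_{ij}(t).\tag{8}$$

This depends only on the windows $[F^v]_{\Omega_v}$, and $\mathcal MI=I$. Let $N_n$ be the largest size of a ball of radius $2n$, and put

$$\varepsilon_1=\beta(r)+\beta(n)+\frac1m,\qquad
\varepsilon_\infty=\sqrt{\varepsilon_1}+nN_n\beta(r).\tag{9}$$

**Lemma 5.2:** For $p\in\{1,\infty\}$ and causal elementary $a$,

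$$\|\mathcal MF\|_p\le(1+C\varepsilon_p)\max_v\|F^v\|_{p,\Omega_v},\tag{10}$$

$$\|a\mathcal MF-\mathcal M(aF)\|_p,\ \ \|(\mathcal MF)a-\mathcal M(Fa)\|_p\ \le\ C\varepsilon_p\max_v\|F^v\|_{p,X}.\tag{11}$$

*Proof:* Let $p=1$. Each row of $\mathcal MF$ is a convex combination of window rows, multiplied entrywise by numbers in $[0,1]$. This gives (10).

Let $\omega_v(i,j,t)$ be the coefficient of $F^v_{ij}(t)$ in (8). Block $(i,j)$ of $a\mathcal MF-\mathcal M(aF)$ at time $t$ is

$$\sum_{l,s,v}\big[\omega_v(l,j,t-s)-\omega_v(i,j,t)\big]\,a_{il}(s)F^v_{lj}(t-s).$$

Only terms with $t-s<m$ occur. The bracket is bounded in modulus by

$$|\pi_v(l)-\pi_v(i)|+\pi_v(i)\big(\beta(n)+1/m\big).$$

This bound is independent of $j$ and $t$, and its sum over $v$ is at most $2\varepsilon_1$. For multiplication on the right, the corresponding bracket is at most $\pi_v(i)(\beta(n)+1/m)$. Summing along rows gives (11).

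Let $p=\infty$. By the Carathéodory–Fejér theorem [21], any $m$ matrix coefficients extend to an $\mathcal H_\infty$ function whose norm is that of their Toeplitz matrix. Only the windows matter in (10), and only the first $m$ coefficients matter in (11). We may therefore assume in each case that $\|F^v\|_\infty$ equals the norm on the right-hand side.

Define $\mathcal M'$ as in (8), with $\sqrt{\pi_v(i)\pi_v(j)}$ in place of $\pi_v(i)$. Let $h(t)\in\ell_2(\mathbb Z)$ have entry $m^{-1/2}$ at each $s$ with $s\le t<s+m$, and zeros elsewhere. Take

$$g(i,t)=\big(\sqrt{\pi_v(i)}\big)_v\otimes\psi(i)\otimes h(t).$$

Then $\mathcal M'F=J^*\mathbf FJ$, where $\mathbf F$ acts as $F^v$ on component $v$. Lemma 5.1 applies with $\theta^2=\varepsilon_1$, so (10) and (11) hold for $\mathcal M'$.

Finally, for $d(i,j)\le2n$,

$$\sum_v\Big|\pi_v(i)-\sqrt{\pi_v(i)\pi_v(j)}\Big|\le\sum_v|\pi_v(i)-\pi_v(j)|\le4n\beta(r).$$

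The Fejér multiplier $(1-t/m)_+$ is contractive on $\mathcal H_\infty$. Schur's test now gives

$$\|\mathcal MF-\mathcal M'F\|_\infty\le4nN_n\beta(r)\max_v\|F^v\|_\infty,$$

which transfers both estimates to $\mathcal M$. ∎

**Theorem 5.1:** Let $m>T$ and $\varepsilon=\max_{p\in\mathcal N}\varepsilon_p$. There is a constant $C$ with the following property. Suppose that $\varepsilon\le1/C$ and that all window problems of radius $r+2n$ and horizon $m$ are feasible. Then the controller (4) with $\bar\Psi=\mathcal M((\Psi^v)_v)$:

- is produced by a $(2r+2n+1)$-local rule;
- internally stabilizes the plant;
- violates no constraint of (6) by more than $C\varepsilon$;
- has cost at most $\underline\nu+C\varepsilon$.

*Proof:* Clearly $\bar\Psi\in\mathcal S$. The first equation of (7) at $t=0$ gives $R(0)=I$ and $N(0)=0$. Block row $i$ of $\bar\Psi$ is supported in $\mathcal B(i,2n)$ and uses only windows centered in $\mathcal B(i,r)$. Together with $K(0)=L(0)$, this proves locality.

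By (7), $\mathcal M$ maps the families $(Z\Psi^v)$ and $(\Psi^vW)$ to $[I\ \ 0]$ and $[I\ \ 0]^\top$. Hence, for each $p\in\mathcal N$, Lemma 5.2 gives

$$\|E_1\|_p+\|E_2\|_p=O(\varepsilon),\qquad\|\bar\Psi\|_p\le\gamma+O(\varepsilon).$$

Lemma 3.1 gives stability and $\|\Psi-\bar\Psi\|_p=O(\varepsilon)$.

Let $\bar\Phi=\mathcal M((\Phi^v)_v)$. Applying (11) to $U$, to $V$, and to $H$ with $F^v=I$, we obtain

$$\|\Phi-\bar\Phi\|_p=O(\varepsilon).$$

Each criterion is Lipschitz in one of these norms. In particular, the normalized $\mathcal H_2$ norm is dominated by both. It therefore suffices to examine $\bar\Phi$.

For $\ell_1$ and $\mathcal H_\infty$ criteria, use (10) and $\|\Phi^v\|_{p,\Omega_v}=O(1)$. For the $\mathcal H_2$ cost, Jensen's inequality in (8) gives $\|\bar\Phi^{(0)}\|_2^2\le\sum_v\nu_v$.

Consider a template at node $i$, and let $s^v$ be the step response of the relevant entry of $\Phi^v$. The step response of that entry of $\bar\Phi$ is

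$$\sum_v\pi_v(i)\,\frac1m\sum_{l=0}^{m-1}s^v(\min\{t,l\}).$$

Every term with $l\ge T$ lies within the template at time $t$. The remaining terms have total weight $T/m$, and all terms are $O(1)$. The violation is thus $O(1/m)$. ∎

*Remark:* For small $\varepsilon$, either some node proves (6) infeasible, or the nodes obtain a controller whose cost exceeds their own lower bound by at most $C\varepsilon$. If the local dimensions are bounded, the number of unknowns in each program and the order of each subcontroller do not depend on network size. A change in one subsystem requires redesign only in its neighborhood.

### B. A Second-Order Bound for $\mathcal H_\infty$ Control

For regular plants, the first-order effect of averaging on the $\mathcal H_\infty$ norm cancels.

**Theorem 5.2:** Let the plant be regular, $\mathcal N=\{\infty\}$ and $f=\|\Phi\|_\infty$, with the gain bound as the only constraint. Assume (6) is feasible. Let $\pi$ attain $\alpha(r)$ and let $\ell\ge1$. Solve the window problems with radius $r+\ell$ and horizon $m+2\ell$, and set

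$$\bar\Psi_{ij}(t)=(1-t/m)_+\sum_v\sqrt{\pi_v(i)\pi_v(j)}\;\Psi^v_{ij}(t).\tag{12}$$

There is a constant $C$ such that, if $\alpha(r)+1/m\le1/C$, the controller (4) comes from a $(2r+\ell+1)$-local rule, is internally stabilizing, and satisfies

$$\|\Phi\|_\infty\le\underline\nu+C\big(\alpha(r)+1/m+e^{-\ell/C}\big).$$

*Proof:* See Appendix B. ∎

### C. Limits of Local Design

Consider (6) with $\mathcal N=\{p\}$, $f=\|\Phi\|_p$, and the gain bound as the only constraint. For fixed $X$ and $\tau$, define

$$e_p(r)=\inf_{r\text{-local rules}}\ \sup_{\text{plants}}\ \min\{1,\ \|\Phi\|_p-\nu\}.$$

The supremum is over plants for which (6) is feasible, restricted to regular plants when $p=\infty$. Failure to stabilize counts as a loss of one. We now state the main results.

**Theorem 5.3:** For every graph $X$, every structure and every $r\ge1$,

$$e_1(r)\ge\tfrac12\beta(r+1),\qquad e_1(4r+1)\le C\beta(r),\qquad e_\infty(3r+1)\le C\alpha(r).$$

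If $\tau(i,j)\ge1$ for all $i\ne j$, as in the band and chain structures, then also

$$e_\infty(r)\ge\tfrac1{11}\alpha(r).$$

*Proof:* *1) Upper bounds.* These are trivial unless the profile is small, since $e_p\le1$. For $e_1$, apply Lemma 4.1 and Theorem 5.1 with $n=r$, and let $m\to\infty$.

For $e_\infty$, use Theorem 5.2 with $m\to\infty$. Suppose two nodes are at distance $2r+1$. Their vectors $(\sqrt{\pi_v(\cdot)})_v$ are orthogonal, so the triangle inequality gives

$$\alpha(r)\ge(2r+1)^{-2}.\tag{13}$$

With $\ell=r$, the exponential term is then $O(\alpha(r))$. Otherwise every component has diameter at most $2r$, and we may let $\ell\to\infty$ without using data outside $\mathcal B(i,2r)$.

*2) The $\ell_1$ lower bound.* Take $c,\mu$ from Lemma 2.1 at radius $r+1$, and put $b=\beta(r+1)/2\le\frac12$. Edges and nodes of zero weight carry no signals. Orient the other edges, with incidence signs $\sigma_{ie}=\pm1$, and place scalars $w_e,u_e,y_e,z_e$ at the tail of edge $e$. For a node set $S$, let $G_S$ be the static plant

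$$y_e=w_e,\qquad z_e=\tfrac12u_e,\qquad
z_i=\mathbf 1_S(i)\sum_{e\ni i}\frac{c_e}{\mu_i}\,(w_e-\sigma_{ie}u_e).\tag{14}$$

Apply an $r$-local rule to $G_X$, and let $w_e(0)=1$ for all $e$. The controls cancel in the weighted sum, so $\sum_i\mu_iz_i(0)=\sum_i\mu_i$. Hence $z_v(0)\ge1$ at some node $v$.

This output involves only block rows of $K(0)$ in $\mathcal B(v,1)$. Those rows are unchanged when the rule is applied to $G_S$ with $S=\mathcal B(v,r+1)$. On $G_S$, the rule therefore has cost at least one.

On the other hand, $b\mu(Y)\le c(\partial Y)$ for all $Y\subseteq S$. By the max-flow min-cut theorem [22], there is a flow $\phi$ with

$$|\phi_e|\le c_e,\qquad\sum_e\sigma_{ie}\phi_e=b\mu_i\quad(i\in S).\tag{15}$$

The controller $u_e=(\phi_e/c_e)y_e$ lies in every structure and has gain at most one. Under it, the row of $z_i$ for $i\in S$ has nonnegative entries $(c_e-\sigma_{ie}\phi_e)/\mu_i$, with sum $1-b$. The rows of $z_e$ have absolute sum at most $\frac12$. Thus $\nu\le1-b$, and the loss is at least $b$.

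*3) The $\mathcal H_\infty$ lower bound.* Take $P$ from Lemma 2.1, and write $\alpha=\alpha(r)$. Let $P_S$ be $(I+P)/2$ with rows and columns outside $S$ set to zero. Consider the regular static plant

$$z=P_Sw-u,\qquad z'=w'+u,\qquad y=w+w',$$

where each signal has one scalar per node. The structure forces $K(0)=\operatorname{diag}(k_i)$.

Suppose an $r$-local rule has loss at most $\epsilon<1$. For $S=X$, the zero controller gives $\nu\le1$. Let $\xi$ be a unit Perron vector of $P$. Testing the block from $w$ to $z$ at time zero gives

$$1-\sum_i\xi_i^2k_i\le1+\epsilon.$$

So $k_v\ge-\epsilon$ for some $v$. For $S=\mathcal B(v,r)$, the rule produces the same $k_v$. The entry from $w'_v$ to $z'_v$ then shows that its cost is at least $1-\epsilon$.

For this $S$, put $s=\alpha/4$ and $u=-sy$. Diagonalizing $P_S$ splits $\Phi$ into blocks

$$\begin{bmatrix}a+s&s\\-s&1-s\end{bmatrix},\qquad0\le a\le1-2s.$$

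Such a block has norm

$$\sqrt{\Big(\frac{1+a}2\Big)^2+s^2}+\frac{1-a}2-s\ \le\ 1-s+s^2\ \le\ 1-\frac{3\alpha}{16}.$$

Hence $2\epsilon\ge3\alpha/16$, which implies $\epsilon\ge\alpha/11$. ∎

**Theorem 5.4:** Let $\mathcal G$ be a family of graphs of degree at most $d_{\max}$, each with its band structure. Fix $\kappa\ge2$, $\gamma\ge1$ and $T$. The following are equivalent.

1. $\mathcal G$ has property A.
2. For every $\epsilon>0$ there is $r$ such that every $X\in\mathcal G$ admits an $r$-local rule with this property: on each feasible instance of (6), it stabilizes the plant, has cost at most $\nu+\epsilon$, and violates no constraint by more than $\epsilon$.
3. $e_1(r)\to0$ uniformly over $\mathcal G$.
4. $e_\infty(r)\to0$ uniformly over $\mathcal G$.

The implication from 1) to 2) holds for every structure of Section II-A.

*Proof:* Assume 1). Since $N_n\le(d_{\max}+1)^{2n}$, both quantities in (9) become uniformly small if we first choose $n$ and $m$ large and then choose $r$ large. Lemma 4.1 and Theorem 5.1 give 2). Statements 3) and 4) are special cases of 2). Each implies 1) by Theorem 5.3 and (2). ∎

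Without property A, a local model can be worthless even when measurements are shared without delay.

**Corollary 5.1:** Let $\tau=0$ and $\gamma\beta(r+1)\ge2$. For every rule satisfying condition 2 of Section II-B, there is a plant with open-loop $\ell_1$ norm one and optimal $\ell_1$ cost $\nu=0$, on which the rule has cost at least one.

*Proof:* In part 2 of the proof of Theorem 5.3, replace (14) by

$$y_i=w_i,\qquad z_i=\mathbf 1_S(i)\Big(w_i-\sum_{e\ni i}\frac{c_e}{\mu_i}\sigma_{ie}u_e\Big).$$

The same argument gives a ball $S$ on which the rule has cost at least one.

Decompose the flow (15) into source-to-sink paths and cycles that follow its direction [22]. Let $\phi^j$ collect the paths starting at $j\in S$. Then $\sum_j|\phi^j_e|\le c_e$. The net outflow of $\phi^j$ is $b\mu_j$ at $j$ and zero elsewhere in $S$. The controller $u_e=\sum_j\phi^j_ey_j/(bc_e)$ therefore gives $z=0$, and its $\ell_1$ norm is at most $1/b\le\gamma$. ∎

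## VI. EXAMPLES OF NETWORK TOPOLOGIES

### A. Platoons, Lattices and Planar Networks

Suppose there is $k$ such that, for every integer $s\ge1$, the nodes can be partitioned into sets of diameter at most $ks$ in $X$, with each ball of radius $s$ meeting at most $k$ sets. Cubes give such partitions for boxes in a lattice of fixed dimension. For planar graphs, which include chains and trees, they exist with a universal $k$ [23].

For each set $Y$, put $f_Y(i)=(1-d(i,Y)/s)_+$. The vector $f(i)$ has Euclidean norm at least one, and it changes by at most $\sqrt{2k}/s$ along an edge. Normalizing to unit length does not increase this change. Assign the squared normalized coordinates to one representative node of each set. This weighting shows that

$$\alpha\big((k+1)s\big)\le k/s^2.$$

By (2), $\beta(r)$ is then at most a constant times $1/r$.

Conversely, suppose two nodes are at distance $2r+3$. The triangle inequality gives $\beta(r+1)\ge1/(2r+3)$, and (13) holds. For the band structure on these graphs, Theorem 5.3 yields

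$$\frac1{2(2r+3)}\le e_1(r)\le\frac{C'}r,\qquad
\frac1{11(2r+1)^2}\le e_\infty(r)\le\frac{C'}{r^2},$$

where $C'$ depends only on $k,d_{\max},\kappa,\gamma$. A tolerance $\epsilon$ thus requires a model radius of order $1/\epsilon$ in $\ell_1$ control and $1/\sqrt\epsilon$ in regular $\mathcal H_\infty$ control.

The plant (14) has a congestion-control interpretation. Each link splits its incoming load between its two end nodes. A node that sees only loaded neighbors cannot tell in which direction spare capacity lies.

### B. Locally Tree-Like Networks

Let every node have degree $d_{\max}\ge3$, and let the girth exceed $2r+3$. Every ball of radius $r+1$ induces a tree. For an $(r+1)$-weighting, charge each edge of the ball around $v$ to its endpoint farther from $v$. This gives

$$\sum_{ij}\min\{\pi_v(i),\pi_v(j)\}\le\sum_i\pi_v(i).$$

Summing over $v$ shows that some edge has overlap at most $2/d_{\max}$. Hence $\beta(r)\ge\beta(r+1)\ge1-2/d_{\max}$. For the band structure,

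$$e_1(r)\ge\frac12\Big(1-\frac2{d_{\max}}\Big),\qquad
e_\infty(r)\ge\frac1{22}\Big(1-\frac2{d_{\max}}\Big)^2.$$

Local design can therefore approach the optimum on bounded-degree trees, but not uniformly on these networks, although every neighborhood in them is a tree.

## VII. CONCLUSION AND DISCUSSION

Under uniform bounds on degree, coupling and closed-loop gain, property A decides whether band-structured multiobjective design can be carried out from local models. When it holds, finite window programs provide both a stabilizing controller and a certificate of its quality. The procedure has the optimal order of loss for $\ell_1$ control and, with the weights (12), for regular $\mathcal H_\infty$ control.

The rate (9) for mixed problems is not claimed to be sharp. The rules are allowed to know the graph. Weighted sums of norms, network-wide $\mathcal H_2$ constraints, templates linking distant nodes, and the Toeplitz and symmetric constraints of [1] are not covered.

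## APPENDIX

### A. Proof of Lemma 2.1

*1)* Write $\beta=\beta(r)$. Suppose that every nonzero $c\ge0$ admits a set $Y$ inside a ball of radius $r$ with $c(\partial Y)<\frac12\beta\mu(Y)$. Nodes with $\mu_i=0$ may be dropped from $Y$.

Given $c$, assign the nodes of $Y$ to the center of that ball, and set the weights of all edges meeting $Y$ to zero. These edges had total weight at least $\mu(Y)/2$. A fraction less than $\beta$ of that weight lay in $\partial Y$. Repeat until no weight remains. The successive sets are disjoint, and leftover nodes are assigned to themselves.

We obtain an assignment of nodes to centers within distance $r$, in which the edges whose ends have different centers carry a fraction less than $\beta$ of the weight. There are finitely many assignments. By the minimax theorem, some random assignment separates the ends of every edge with probability less than $\beta$. The laws of the assigned centers form an $r$-weighting with total variation less than $\beta$ on every edge. This is a contradiction.

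*2)* Write $\alpha=\alpha(r)$. Let $\mathcal K$ be the convex cone generated by the vectors

$$\big((f_if_j)_{ij},\ (-f_i^2)_i\big),$$

where $ij$ runs over the edges and $f\ge0$ is supported in a ball of radius $r$. Let

$$\mathcal O=\{(s,t):s_{ij}>1-\alpha\text{ for all edges},\ t_i>-1\text{ for all nodes}\}.$$

Suppose a sum of generators lies in $\mathcal O$. Group them by center $v$, and let $\pi_v(i)$ be the sum of $f_i^2$ over group $v$. Then $\sum_v\pi_v(i)<1$, and Cauchy–Schwarz gives $\sum_v\sqrt{\pi_v(i)\pi_v(j)}>1-\alpha$ on every edge. Increasing $\pi_i(i)$ produces an $r$-weighting that contradicts the definition of $\alpha$.

Thus $\mathcal K$ and the open convex set $\mathcal O$ are disjoint. Separation gives $(a,b)\ge0$, not zero, such that for all admissible $f$,

$$\sum_{ij}a_{ij}f_if_j\le\sum_ib_if_i^2,\qquad\sum_ib_i\le(1-\alpha)\sum_{ij}a_{ij}.\tag{16}$$

The second inequality shows that $a\ne0$. Testing the first on a single edge shows that $a_{ij}>0$ implies $b_i,b_j>0$.

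Let $P^0_{ij}=a_{ij}/(2\sqrt{b_ib_j})$ where $a_{ij}>0$, and zero elsewhere. The norm of a symmetric nonnegative matrix is the maximum of its quadratic form over nonnegative unit vectors. By the first inequality in (16), the restrictions of $P^0$ to balls of radius $r$ have norm at most one. Testing $P^0$ on $(\sqrt{b_i})_i$ and using the second inequality gives $\|P^0\|\ge1/(1-\alpha)$. Take $P=P^0/\|P^0\|$. ∎

### B. Proof of Theorem 5.2

Locality, $\bar\Psi\in\mathcal S$, $R(0)=I$ and $N(0)=0$ follow as in Theorem 5.1.

*1) Setup.* By the Carathéodory–Fejér theorem, extend each $\Psi^v$ beyond its horizon so that $\|\Psi^v\|_\infty\le\gamma$. This changes neither its window equations nor (12). Apply Lemma 5.1 with

$$g(i,t)=\big(\sqrt{\pi_v(i)}\big)_v\otimes h(t),\qquad\theta^2=\alpha(r)+1/m,$$

where $h$ is as in the proof of Lemma 5.2. Let $\boldsymbol\Psi$ act as $\Psi^v$ on component $(v,s)$, and put $\boldsymbol\Phi=\mathbf H+\mathbf U\boldsymbol\Psi\mathbf V$. Then $\bar\Psi=J^*\boldsymbol\Psi J$.

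Let $\Pi$ project component $(v,s)$ onto the box $\mathcal B(v,r+\ell)\times[s-\ell,s+m+\ell)$. The window problems give

$$\Pi\big(\mathbf Z\boldsymbol\Psi-[I\ \ 0]\big)\Pi=0,\qquad
\Pi\big(\boldsymbol\Psi\mathbf W-[I\ \ 0]^\top\big)\Pi=0,\qquad
\|\Pi\boldsymbol\Phi\Pi\|\le\underline\nu.\tag{17}$$

If an operator $a$ reaches at most $\ell$ steps in space and in time, then $\mathbf aJ=\Pi\mathbf aJ$ and $J^*\mathbf a=J^*\mathbf a\Pi$.

*2) Expansion of the closed loop.* Put $\delta_a=aJ^*-J^*\mathbf a$ for $a=Z,U$, and $\delta_a=Ja-\mathbf aJ$ for $a=W,V$. By Lemma 5.1 these operators are $O(\theta)$, while

$$\delta_ZJ,\quad\delta_UJ,\quad J^*\delta_W,\quad J^*\delta_V$$

are $O(\theta^2)$. From (17),

$$E_1=\delta_Z\boldsymbol\Psi J,\qquad E_2=J^*\boldsymbol\Psi\delta_W,$$

$$ZE_2=\delta_Z\boldsymbol\Psi\delta_W+[I\ \ 0]J^*\delta_W=O(\theta^2).$$

For small $\theta$, Lemma 3.1 gives stability and

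$$\Psi=\bar\Psi-Z^\dagger E_1-E_2W^\dagger+O(\theta^2).$$

Substitute this in $\Phi=H+U\Psi V$. Using $H=J^*\mathbf HJ+O(\theta^2)$, we find

$$\Phi=J^*\boldsymbol\Phi J+\Lambda_1\boldsymbol\Psi\mathbf VJ+J^*\mathbf U\boldsymbol\Psi\Lambda_2+O(\theta^2),\tag{18}$$

where

$$\Lambda_1=\delta_U-UZ^\dagger\delta_Z,\qquad\Lambda_2=\delta_V-\delta_WW^\dagger V.$$

Both are $O(\theta)$, and $\Lambda_1J$ and $J^*\Lambda_2$ are $O(\theta^2)$.

*3) Use of regularity.* There are constants $c_0>0$ and $q\in(0,1)$ such that $\Sigma=I-c_0T_1^*T_1$ has norm at most $q$. With $k=\lfloor\ell/2\rfloor$, define

$$\Gamma=[\Gamma_1\ \ \Gamma_2]=c_0\sum_{j=0}^{k-1}\Sigma^jT_1^*.$$

Then $\Gamma_1Z+\Gamma_2U=I-\Sigma^k$ and $\Gamma=O(1)$. The operator $\Gamma$ reaches at most $\ell-1$ steps, so $\Lambda_1\boldsymbol\Gamma=\Lambda_1\boldsymbol\Gamma\Pi$.

Telescoping gives $\boldsymbol\Sigma^jJ-J\Sigma^j=O(jq^{j-1}\theta)$. Hence $\boldsymbol\Gamma J-J\Gamma=O(\theta)$, uniformly in $k$. For $a=\Gamma_1[I\ \ 0]V$, $a=\Gamma_2H$ or $a=\Gamma_2$, it follows that

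$$\Lambda_1\mathbf aJ=\Lambda_1Ja+\Lambda_1(\mathbf aJ-Ja)=O(\theta^2).\tag{19}$$

By (17) and (19),

$$
\begin{aligned}
\Lambda_1\boldsymbol\Psi\mathbf VJ
&=\Lambda_1\boldsymbol\Gamma_1[I\ \ 0]\mathbf VJ
+\Lambda_1\boldsymbol\Gamma_2(\boldsymbol\Phi-\mathbf H)J+O(q^k)\\
&=Y_1\boldsymbol\Phi J+O(\theta^2+q^k).
\end{aligned}
$$

Here $Y_1=\Lambda_1\boldsymbol\Gamma_2$ satisfies $Y_1=Y_1\Pi$, $Y_1=O(\theta)$ and $Y_1J=O(\theta^2)$.

The adjoint argument, with $T_2$ in place of $T_1$, gives

$$J^*\mathbf U\boldsymbol\Psi\Lambda_2=J^*\boldsymbol\Phi Y_2+O(\theta^2+q^k),$$

where $Y_2=\Pi Y_2$, $Y_2=O(\theta)$ and $J^*Y_2=O(\theta^2)$.

*4) Cancellation.* Since $Y_1\boldsymbol\Phi Y_2=O(\theta^2)$, equation (18) becomes

$$\Phi=(J^*+Y_1)\,\Pi\boldsymbol\Phi\Pi\,(J+Y_2)+O(\theta^2+q^k).$$

Now

$$(J+Y_2)^*(J+Y_2)=I+J^*Y_2+Y_2^*J+Y_2^*Y_2=I+O(\theta^2),$$

and likewise $(J^*+Y_1)(J^*+Y_1)^*=I+O(\theta^2)$. Both outer factors therefore have norm at most $1+O(\theta^2)$. With (17) and $\underline\nu=O(1)$, this gives $\|\Phi\|_\infty\le\underline\nu+O(\theta^2+q^k)$, as required. ∎

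## REFERENCES

[1] X. Qi, M. V. Salapaka, P. G. Voulgaris, and M. Khammash, "Structured optimal and robust control with multiple criteria: A convex solution," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[2] M. Rotkowitz and S. Lall, "A characterization of convex problems in decentralized control," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[3] B. Bamieh, F. Paganini, and M. A. Dahleh, "Distributed control of spatially invariant systems," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[4] N. Motee and A. Jadbabaie, "Optimal control of spatially distributed systems," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[5] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," *SIAM J. Control Optim.*, vol. 61, 2023.

[6] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

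[7] C. Langbort, R. S. Chandra, and R. D'Andrea, "Distributed control design for systems interconnected over an arbitrary graph," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[8] Y.-S. Wang, N. Matni, and J. C. Doyle, "A system-level approach to controller synthesis," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[9] J. Anderson, J. C. Doyle, S. H. Low, and N. Matni, "System level synthesis," *Annu. Rev. Control*, vol. 47, 2019.

[10] C. Langbort and J.-C. Delvenne, "Distributed design methods for linear quadratic control and their limitations," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[11] F. Farokhi, C. Langbort, and K. H. Johansson, "Optimal structured static state-feedback control design with limited model information for fully-actuated systems," *Automatica*, vol. 49, 2013.

[12] G. Yu, "The coarse Baum–Connes conjecture for spaces which admit a uniform embedding into Hilbert space," *Invent. Math.*, vol. 139, 2000.

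[13] N. Higson and J. Roe, "Amenable group actions and the Novikov conjecture," *J. Reine Angew. Math.*, vol. 519, 2000.

[14] P. Floréen, P. Kaski, T. Musto, and J. Suomela, "Approximating max-min linear programs with local algorithms," in *Proc. IEEE IPDPS*, 2008.

[15] H. Sako, "Property A and the operator norm localization property for discrete metric spaces," *J. Reine Angew. Math.*, vol. 690, 2014.

[16] G. Elek, "Uniform local amenability implies property A," *Proc. Amer. Math. Soc.*, vol. 149, 2021.

[17] J. Block and S. Weinberger, "Aperiodic tilings, positive scalar curvature, and amenability of spaces," *J. Amer. Math. Soc.*, vol. 5, 1992.

[18] T. Hutchcroft, O. Rospuskova, and O. Tamuz, "Local coordination and the geometry of social networks," arXiv:2602.12571, 2026.

[19] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*. Springer, 1987.

[20] M. Naghnaeian, P. G. Voulgaris, and N. Elia, "A Youla operator state-space framework for stably realizable distributed control," arXiv:1910.01045, 2019.

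[21] C. Foias and A. E. Frazho, *The Commutant Lifting Approach to Interpolation Problems*. Birkhäuser, 1990.

[22] L. R. Ford and D. R. Fulkerson, *Flows in Networks*. Princeton Univ. Press, 1962.

[23] M. Bonamy, N. Bousquet, L. Esperet, C. Groenland, C.-H. Liu, F. Pirot, and A. Scott, "Asymptotic dimension of minor-closed families and Assouad–Nagata dimension of surfaces," *J. Eur. Math. Soc.*, vol. 26, 2024.
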